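# Asymptotic normality of quasi-posteriors via likelihood regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-posteriors allow Bayesian inference in generalized linear models when only a mean function and a variance function are trusted. Their main large-sample guarantee, due to Agnoletto, Rigon and Dunson, is that the maximum quasi-likelihood estimator is strongly consistent and the rescaled quasi-posterior converges almost surely, in total variation, to a normal law. The existing proof rests on four general theorems of Miller. We give a short, self-contained proof under the same conditions. The idea is to divide the parameter space by the height of the quasi-likelihood. The low part has negligible integral by construction, and one compactness argument shows that the high part shrinks to the true parameter. Existence and consistency of the estimator, and the normal limit, then follow together. The main tools are Taylor's formula and ordinary dominated convergence.

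## 1 Introduction

A generalized linear model describes the whole distribution of a response, although an analyst may be confident only about its mean and variance. The quasi-likelihood of Wedderburn (1974) uses just this information. For independent responses $Y_i$ with covariates $x_i\in\mathbb R^p$, it starts from the second-order conditions

$$
\mathbb E(Y_i)=\mu_i(\beta)=g^{-1}(x_i^\top\beta),\qquad \operatorname{var}(Y_i)=\psi V\{\mu_i(\beta)\}, \tag{1}
$$

where $g$ is a link function, $V>0$ is a variance function and $\psi>0$ is a dispersion. Multiplying the quasi-likelihood by a prior gives a quasi-posterior, an instance of the generalized Bayes update of Bissiri et al. (2016). Agnoletto et al. (2023, Theorem 3) showed that it is asymptotically normal in total variation, almost surely. Their result on frequentist coverage is built on this theorem.

Posterior normality has a long history; see Le Cam (1953) and Walker (1969) for likelihoods, and Chernozhukov and Hong (2003) for general criteria. The closest work to ours is Miller (2021), whose theorems for deterministic sequences of losses supply the proof in Agnoletto et al. (2023). They remain the usual route, both for quasi-likelihoods (Hadj-Amar and Jewson, 2026) and for other losses (Fujisawa et al., 2026). Recently, Brunel (2026) used convex analysis to dispense with smoothness. That result concerns identically distributed data, log-concave posteriors and convergence in probability, so it does not give the theorem considered here.

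In this paper we prove the theorem directly by studying one set: the parameters that fit the data nearly as well as the true value does. The ingredients have classical antecedents. Consistency of near-maximizers goes back to Wald (1949), and Strasser (1981) showed that conditions ensuring consistency of maximum likelihood also ensure Bayesian consistency. Local expansion followed by dominated convergence is Laplace's method. Our contribution is to make a single level set deliver the estimator, its consistency, the dominating function and the tail bound, for concave and nonconcave quasi-likelihoods alike.

## 2 Quasi-posteriors and likelihood regions

### 2.1 Background on quasi-posteriors

Suppose that (1) holds at $(\beta_0,\psi_0)$, and fix a working dispersion $\psi>0$. The average log-quasi-likelihood is

$$
\ell_n(\beta)=\frac1{n\psi}\sum_{i=1}^n\int_a^{\mu_i(\beta)}\frac{y_i-t}{V(t)}\,dt ,
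$$

where $a$ is any fixed point of the mean space. Given a prior probability density $\pi$ on $\mathbb R^p$, the quasi-posterior has density proportional to $\pi(\beta)\exp\{n\ell_n(\beta)\}$. Writing $X$ for the design matrix, the limiting information is

$$
i(\beta_0)=\lim_{n\to\infty}\frac{X^\top DX}{n\psi},
$$

where $D$ is diagonal with entries $\{V(\mu_i)g'(\mu_i)^2\}^{-1}$ evaluated at $\beta_0$.

### 2.2 Likelihood region

**Definition 1.** The *likelihood region* and its *radius* are

$$
A_n=\{\beta\in\mathbb R^p:\ \ell_n(\beta)\ge \ell_n(\beta_0)-n^{-1/2}\},\qquad r_n=\sup_{\beta\in A_n}|\beta-\beta_0| .
$$

The region contains $\beta_0$ and every maximizer of $\ell_n$. Outside it, the quasi-likelihood is at most $e^{-\sqrt n}$ times its value at $\beta_0$. Neither fact needs any regularity. The following Example shows the typical size of the region.

**Example 1** (Linear regression). For the identity link and $V=1$, let $\hat\beta$ be the least squares estimator. Then $A_n$ is the ellipsoid

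$$
|X(\beta-\hat\beta)|^2\le |X(\beta_0-\hat\beta)|^2+2\psi\sqrt n .
$$

The first term on the right has mean $p\psi_0$. If $X^\top X/n$ has a positive definite limit, $r_n$ is therefore of order $n^{-1/4}$ in probability. The region shrinks to $\beta_0$, yet it is much wider than the posterior scale $n^{-1/2}$.

## 3 Asymptotic properties

The following is Theorem 3 of Agnoletto et al. (2023). Its regularity conditions are listed as C1–C4 in Appendix A.1. They ask for bounded third derivatives, a pointwise limit with positive definite information, and either a Wald-type condition or concavity.

**Theorem 1.** *Let $\pi$ be continuous and positive at $\beta_0$, and assume C1–C4. With probability one, for all large $n$ the function $\ell_n$ has a unique global maximizer $\hat\beta$ and the quasi-posterior is proper. Moreover, with probability one,*

$$
\hat\beta\to\beta_0,\qquad \int_{\mathbb R^p}\left|p_n(u)-\mathcal N_p\big(u\mid 0,\,i(\beta_0)^{-1}\big)\right|du\to0,
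$$

*where $p_n$ is the quasi-posterior density of $\sqrt n(\beta-\hat\beta)$.*

The proof is in Appendix A.2. Its central claim is that $r_n\to0$. Once this is known, maximizing $\ell_n$ over $\mathbb R^p$ is the same as maximizing it over a shrinking closed ball, which gives existence and consistency. On that ball the prior and the Hessian are nearly constant, so the rescaled posterior kernel lies below a fixed Gaussian function. The rest of the kernel has integral at most $n^{p/2}e^{-\sqrt n}$, by Definition 1.

### 3.1 Connection with the theory of generalized posteriors

The original proof invokes Theorem 5 of Miller (2021), which rests on three further results of that paper:

- Theorem 7 proves uniform convergence of the losses, their gradients and their Hessians.
- Theorem 6 gives a quadratic expansion with cubic remainder around a consistent sequence of stationary points.
- Theorem 4 combines this expansion with a uniform gap outside every fixed ball, using generalized dominated convergence.

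Theorem 5 itself must construct the stationary points, establish the gaps, and show that concavity implies the Wald-type condition.

The likelihood region removes most of these tasks. No local stationary point is constructed and then compared with distant values, because the global maximizer is obtained at once. No gap outside a fixed ball is estimated, because the gap is built into $A_n$. The concave case needs no reduction to the Wald-type condition: it uses only convexity of $A_n$, within the same compactness argument. Finally, we never prove that the gradients converge, and we identify the limit of the Hessians at the single point $\beta_0$.

What remains of Miller's Theorem 7 is the finite-difference calculation in Step 1, a device familiar from Landau's inequality for intermediate derivatives. The passage to a small sphere in Step 2 is standard for convex criteria; see Hjort and Pollard (1993).

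## 4 Discussion

The proof works one sample path at a time and uses only C1–C4, so it applies to any generalized posterior satisfying them. It also covers a plug-in dispersion $\hat\psi$ that converges almost surely to $\psi$. Indeed, this multiplies $\ell_n$ by $\psi/\hat\psi\to1$, which preserves the conditions for all large $n$.

We have not revisited the frequentist coverage of credible sets. That separate result of Agnoletto et al. (2023) combines Theorem 1 with a central limit theorem for $\hat\beta$.

## Appendix A: Proofs

### A.1 Regularity conditions

Let $B\subseteq\mathbb R^p$ be an open convex set containing $\beta_0$.

**C1.** Almost surely, each $\ell_n$ has continuous third derivatives on $B$, bounded uniformly in $n$ and $\beta\in B$. The bound may depend on the sample path.

**C2.** For each $\beta\in B$, $\ell_n(\beta)$ converges almost surely to a finite nonrandom limit $\ell_\infty(\beta)$.

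**C3.** The function $\ell_\infty$ is twice differentiable at $\beta_0$, and $-\nabla^2\ell_\infty(\beta_0)=i(\beta_0)$ is positive definite.

**C4.** One of the following holds.

(i) For some compact $B_*\subset B$ with $\beta_0$ in its interior, $\ell_\infty(\beta)<\ell_\infty(\beta_0)$ on $B_*\setminus\{\beta_0\}$ and, almost surely,
$$\limsup_n\ \sup_{\beta\notin B_*}\ell_n(\beta)<\ell_\infty(\beta_0).$$

(ii) Almost surely each $\ell_n$ is concave, and $\nabla\ell_\infty(\beta_0)=0$.

These are the conditions in Appendix A.3 of Agnoletto et al. (2023). There, the bound in C1 and the supremum in C4(i) are written for $n\ell_n$. We have restored the factor $1/n$, which is present in the theorem of Miller (2021) from which they are taken. The null set in C2 may depend on $\beta$, as it does when C2 comes from a strong law of large numbers.

### A.2 Proof of Theorem 1

Fix a sample path on which C1 and C4 hold and $\ell_n\to\ell_\infty$ on the countable dense set $S=B\cap(\beta_0+\mathbb Q^p)$. Such paths have probability one. Put $J=i(\beta_0)$ and $J_n=-\nabla^2\ell_n$. By C1 there is a constant $M$ with

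$$
\|J_n(\beta)-J_n(\beta_0)\|\le M|\beta-\beta_0|,\qquad \beta\in B. \tag{2}
$$

For $b,\,b+h\in B$, Taylor's formula gives a point $\xi$ on the segment between them such that

$$
\ell_n(b+h)-\ell_n(b)=\nabla\ell_n(b)^\top h-\tfrac12h^\top J_n(\xi)h. \tag{3}
$$

**Step 1: $J_n(\beta_0)\to J$, and $\ell_n\to\ell_\infty$ locally uniformly on $B$.**

Take $v\in\mathbb Q^p$ and a small rational $t>0$. Adding (3) at $b=\beta_0$ for $h=\pm tv$, and using (2), gives

$$
\left|v^\top J_n(\beta_0)v-\frac{2\ell_n(\beta_0)-\ell_n(\beta_0+tv)-\ell_n(\beta_0-tv)}{t^2}\right|\le Mt|v|^3 .
$$

Let $n\to\infty$ and then $t\to0$. The fraction tends to $v^\top Jv$ by C3. Since the matrices are symmetric, $J_n(\beta_0)\to J$.

By (2), the Hessians are now uniformly bounded on bounded subsets of $B$. Formula (3), with $b=\beta_0$ and a fixed small rational step along each axis, shows that $\nabla\ell_n(\beta_0)$ is bounded. Hence the gradients are also uniformly bounded on bounded subsets of $B$.

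The $\ell_n$ are thus locally equi-Lipschitz and converge on the dense set $S$. So they converge locally uniformly to the continuous extension of $\ell_\infty|_S$. This extension is nonrandom, and C2 identifies it with $\ell_\infty$.

**Step 2: $r_n\to0$.**

Otherwise there are $\varepsilon>0$ and, for infinitely many $n$, points $b_n\in A_n$ with $|b_n-\beta_0|\ge\varepsilon$. We may take these points in a fixed compact subset of $B$ on which $\ell_\infty<\ell_\infty(\beta_0)$:

- Under C4(i), $A_n\subseteq B_*$ for large $n$, so use $\{\beta\in B_*:|\beta-\beta_0|\ge\varepsilon\}$.
- Under C4(ii), $\beta_0$ is a strict local maximum of $\ell_\infty$ by C3. Decrease $\varepsilon$ if necessary and use the sphere $|\beta-\beta_0|=\varepsilon$. Since $A_n$ is convex and contains $\beta_0$, we can slide $b_n$ to this sphere within $A_n$.

Along a subsequence, $b_n$ converges to a point $b$ of that compact set. Step 1 and Definition 1 then give the contradiction

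$$
\ell_\infty(b)=\lim\ell_n(b_n)\ge\lim\{\ell_n(\beta_0)-n^{-1/2}\}=\ell_\infty(\beta_0).
$$

**Step 3: consistency and normality.**

Let $U_n\supseteq A_n$ be the closed ball of radius $r_n$ about $\beta_0$. By Steps 1 and 2, inequality (2) and continuity of $\pi$ at $\beta_0$, for all large $n$ we have $U_n\subset B$ and

$$
J_n(\beta)\succeq J/2,\qquad \pi(\beta)\le2\pi(\beta_0),\qquad \beta\in U_n. \tag{4}
$$

Let $\hat\beta$ maximize $\ell_n$ on $U_n$. It is a global maximizer, because $\ell_n<\ell_n(\beta_0)$ outside $U_n$. Thus $\nabla\ell_n(\hat\beta)=0$, and (3) and (4) show that the maximizer is unique. Also $|\hat\beta-\beta_0|\le r_n\to0$.

Write $\beta_u=\hat\beta+u/\sqrt n$. The unnormalized density of $\sqrt n(\beta-\hat\beta)$ is

$$
k_n(u)=\pi(\beta_u)\exp\big[n\{\ell_n(\beta_u)-\ell_n(\hat\beta)\}\big].
$$

When $\beta_u\in B$, formula (3) at $b=\hat\beta$ shows that the exponent equals $-u^\top J_n(\xi)u/2$. For fixed $u$, both $\beta_u$ and $\xi$ tend to $\beta_0$, so (2) and Step 1 give

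$$
k_n(u)\to k(u):=\pi(\beta_0)e^{-u^\top Ju/2}.
$$

If $\beta_u\in A_n$, then $\xi\in U_n$, and (4) gives

$$
k_n(u)\le G(u):=2\pi(\beta_0)e^{-u^\top Ju/4}.
$$

If $\beta_u\notin A_n$, then $k_n(u)\le e^{-\sqrt n}\pi(\beta_u)$, by Definition 1 and $\ell_n(\hat\beta)\ge\ell_n(\beta_0)$. Since $\int\pi(\beta_u)\,du=n^{p/2}$ and $k\le G$, dominated convergence yields

$$
\int|k_n-k|\le\int|\min(k_n,G)-k|+n^{p/2}e^{-\sqrt n}\longrightarrow0 .
$$

In particular $\int k_n\to\int k\in(0,\infty)$. The quasi-posterior is therefore proper for large $n$, and $p_n=k_n/\int k_n$ converges in $L^1$ to $k/\int k$, which is the $\mathcal N_p(0,J^{-1})$ density. ∎
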